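\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}

\title{A Strongly Polynomial Randomized Simplex Algorithm for Total Variation-Regularized Problems with a Fixed Number of Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study total variation-regularized linear programs on graphs with a fixed number of budget constraints. We give a randomized pivot rule for the primal simplex method that solves them in strongly polynomial expected time, from any feasible basis and for arbitrary real costs and budgets. Degenerate pivots are counted, and the rule is not given an optimal solution. The same holds for every totally unimodular program with a polynomially bounded integer right-hand side to which a fixed number of arbitrary real constraints is added. In particular, all of these polyhedra have polynomial monotone diameter. The degree of the polynomial is $O(k^2)$ for $k$ added constraints. The proof rests on the fact that a vertex has entries of only $k+1$ orders of magnitude, and on a shadow vertex rule that is randomized separately at each of them.
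\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed graph. Our starting point is the linear program
\begin{equation}\label{eq:tv}
\begin{aligned}
\min \qquad &\sum_{v\in V}c_vx_v+\sum_{uv\in E}(d_{uv}a_{uv}+d_{vu}a_{vu})\\
\text{s.t.}\qquad &x_u-x_v=a_{uv}-a_{vu},\quad uv\in E,\\
&\sum_{v\in V}h_{iv}x_v\le\Delta_i,\quad i=1,\dots,k,\\
&0\le x\le 1,\quad a\ge 0.
\end{aligned}
\end{equation}
The edge terms penalize the total variation of $x$, and the $k$ inequalities are the budgets. Yang \cite{yang} treated the case $k=1$. He described the bases as rooted spanning forests, and found that the simplex method is fast in practice although the program is highly degenerate. He left open how many pivots are needed, and whether the strongly polynomial network simplex methods have a counterpart here.

There are two obstacles. One vertex can have exponentially many bases, so a short path in the polyhedron need not give a short sequence of pivots. Moreover, the budget rows are arbitrary, so the constraint matrix can be arbitrarily ill-conditioned and a vertex can have arbitrarily small positive entries.

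We overcome both obstacles for every fixed $k$, and for a much larger class of programs. Consider
\begin{equation}\label{eq:lp}
\min\{c^Tx:\ Ax=b,\ Hx=\Delta,\ x\ge0\},\qquad M=\begin{bmatrix}A\\H\end{bmatrix},
\end{equation}
where $A\in\R^{m\times n}$, $H\in\R^{k\times n}$, $n\ge2$, $k\ge1$, and $M$ has full row rank. An \textbf{elementary vector} of a matrix is a nonzero vector in its kernel whose support is inclusionwise minimal. For an integer $\kappa\ge1$, we call the matrix \textbf{$\kappa$-bounded} if every elementary vector is a multiple of an integer vector with entries in $[-\kappa,\kappa]$. This is one of the circuit imbalance measures surveyed in \cite{env}. Totally unimodular matrices are $1$-bounded.

\begin{theorem}\label{thm:main}
Suppose that $[A\ b]$ is $\kappa$-bounded for a given $\kappa$, and let $c$, $H$ and $\Delta$ be arbitrary. There is a randomized pivot rule with which the primal simplex method, started at any feasible basis of \eqref{eq:lp}, ends at an optimal basis or an unbounded improving ray. The expected number of pivots, degenerate ones included, and the expected number of arithmetic operations are
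\[
(n\kappa)^{O(k^2)}.
\]
The constant in the exponent is absolute.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $k$.
\begin{enumerate}
\item Program \eqref{eq:tv} is solved from any feasible basis by a randomized primal simplex method in strongly polynomial expected time. The data may have any signs, and the budgets may also involve the variables $a$.
\item The same holds for \eqref{eq:lp} if $A$ is totally unimodular and $b$ is an integer vector with polynomially bounded entries. It also holds if $A$ is totally unimodular and $b$ is a real vector with a bounded number of distinct entries.
\item In these cases the monotone diameter is polynomial. That is, for every objective with a finite optimum, every vertex is joined to an optimal vertex by polynomially many strictly improving edges.
\end{enumerate}
\end{corollary}

The assumption of Theorem \ref{thm:main} involves $b$, and we do not obtain a polynomial bound for totally unimodular $A$ with an unrestricted right-hand side. As for $k$, taking $A$ to be empty shows that a bound polynomial in both $n$ and $k$ would be a polynomial pivot bound for all of linear programming.

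\paragraph{Related Work.}
Without budgets, strongly polynomial dual and primal network simplex methods are given in \cite{opt} and \cite{orlin}. For minimum cost flows with one budget, Holzhauser, Krumke and Thielen \cite{hkt} prove a pseudo-polynomial pivot bound. For totally unimodular matrices, Dyer and Frieze \cite{df} proved polynomial bounds on the diameter and on a randomized simplex-type method. These were improved and extended in \cite{bdehn,bgr,ev,dh}. The work of Dadush and H\"ahnle \cite{dh} is the closest to ours in method. All of these bounds depend on the conditioning of the whole constraint matrix, which one budget row can destroy.

A second line of work bounds pivots through the vertices. The bound of Kitahara and Mizuno \cite{km}, and its extension to degenerate pivots by Kukharenko and Sanit\`a \cite{ks}, grow with the ratio between positive vertex entries. That ratio is unbounded for \eqref{eq:tv}. Sanit\`a \cite{sanita} recently showed that $O(d^3)$ simplex pivots suffice on a 0/1-polytope in $\R^d$, using an optimal solution to steer them. A budget creates fractional vertices, so this result does not apply either. Monotonicity is a real restriction: Black \cite{black} constructs lattice polytopes with linear diameter and exponential monotone diameter. For the class in Theorem \ref{thm:main}, the best published bounds we know that are independent of the data are the general ones. They are quasi-polynomial for monotone paths \cite{kalai1} and subexponential for pivot rules \cite{kalai2,msw}.

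Our concern is the simplex method, not solvability by other means. A fixed number of side constraints can be handled in strongly polynomial time by parametric search \cite{npt}, and a recent preprint announces a strongly polynomial algorithm for all linear programs \cite{splp}. Natura \cite{natura} gives short monotone circuit walks in every polyhedron, but these need not follow edges.

We use several known ideas. The entering variable is chosen by the shadow vertex rule \cite{gs}, and the leaving variable by the lexicographic rule \cite{dow}. Proposition \ref{prop:list} is the argument of Frank and Tardos \cite{ft}. Proposition \ref{prop:one} adapts the idea in \cite{dh} of shifting events into disjoint normal cones. Bounding a coordinate of the optimum by a dual vector and then rescaling it is familiar from Chubanov's method \cite{chubanov}. What we add is a randomization at several scales, and a way to introduce it while pivoting.

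\paragraph{Terminology and Notation.}
For a basis $B$ of \eqref{eq:lp}, we write $N$ for the set of nonbasic variables and $\bar c$ for the vector of reduced costs. Thus $\bar c_B=0$, and $c-\bar c$ lies in the row space of $M$. A feasible basis is optimal if $\bar c\ge0$. In a \textbf{pivot}, the entering variable has negative reduced cost and the leaving variable attains the minimum in the ratio test. This applies to degenerate pivots as well. Upper bounds and inequalities are given slack variables, so moving a variable from one bound to the other counts as a pivot. Deleting, repeating or negating columns, or adding zero columns, preserves $\kappa$-boundedness. Throughout, $\Gamma$ is the least power of two with
\[
\Gamma\ge120\kappa^2n^5,\qquad\text{and}\qquad \varepsilon=4n^2/\Gamma .
\]

\paragraph{Outline of Paper.}
Section \ref{sec:poly} shows that a basic solution has few orders of magnitude, and that candidates for them can be listed in advance. Section \ref{sec:structure} divides any sequence of pivots into at most $n+1$ stages, and records what we need about the rows of $A$. Section \ref{sec:pivot} gives the pivot rule, shows that it completes every stage, and counts its pivots.

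\section{Polyhedral Structure}\label{sec:poly}

With one budget, a vertex of \eqref{eq:tv} has at most one fractional value $\theta$ among the $x_v$ \cite{yang}. The structured variables then take only the values $0$, $1$, $\theta$ and $1-\theta$. The following proposition is the general form of this fact.

\begin{proposition}\label{prop:scales}
Let $\hat A$ be $\kappa$-bounded with $n+1$ columns, and let $\hat H\in\R^{k\times(n+1)}$. Let $\omega$ be the vector of all square minors of $\hat H$, including the empty minor $1$, and put $R=((n+1)\kappa)^k$. Let $v$ be an elementary vector of the matrix with row blocks $\hat A$ and $\hat H$. After $v$ is multiplied by a suitable positive number, there are $\mu_0,\dots,\mu_t>0$ with $t\le k$ such that:
\begin{enumerate}
\item every nonzero $|v_i|$ lies in $[\mu_s,(k+1)\kappa\mu_s]$ for some $s$;
\item every $\mu_s$ equals $|u^T\omega|$ for an integer vector $u$ with $\|u\|_1\le R$.
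\end{enumerate}
\end{proposition}
\begin{proof}
Every vector in a kernel is a sum of elementary vectors whose nonzero entries have the same signs as its own \cite{rock}. We can therefore write $v=\sum_{s=0}^t\mu_sg^s$, where $\mu_s>0$ and the $g^s$ are such elementary vectors of $\hat A$, with integer entries in $[-\kappa,\kappa]$. By Carath\'eodory's theorem we may take the $g^s$ to be linearly independent. Let $C$ be the matrix with these columns.

If $\hat HC\mu'=0$, then $C\mu'$ lies in the kernel of both blocks and its support is contained in that of $v$. It is then a multiple of $v$, so $\mu'$ is a multiple of $\mu$. Hence $\hat HC$ has rank $t$, and $t\le k$.

There is no cancellation in the sum, so $|v_i|=\sum_s\mu_s|g_i^s|$. Taking the largest $\mu_s$ with $g^s_i\ne0$ gives the first statement.

Choose $t$ independent rows of $\hat HC$. By Cramer's rule, after scaling $v$, each $\mu_s$ is the absolute value of the minor on these rows that omits column $s$. The Cauchy--Binet formula writes this minor as a combination of $t\times t$ minors of $\hat H$. The coefficients are the $t\times t$ minors of $C$ without column $s$. They are integers, and their absolute values sum to at most $\prod_{s'\ne s}\|g^{s'}\|_1\le R$.
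\end{proof}

There are exponentially many numbers $|u^T\omega|$, but they occupy few orders of magnitude.

\begin{proposition}\label{prop:list}
Given $\omega\in\R^\nu$ and an integer $R\ge2$, we can compute a list $\Lambda$ of $O(\nu^3+\nu^2\log R)$ positive numbers with the following property. For every integer $u$ with $\|u\|_1\le R$ and $u^T\omega\ne0$, some $\lambda\in\Lambda$ satisfies $\lambda\le|u^T\omega|\le2\lambda$. The number of operations is polynomial in $\nu$ and $\log R$.
\end{proposition}
\begin{proof}
We use simultaneous approximation \cite[Proposition 1.39]{lll}: for rational $\omega'\in\mathbb{Q}^\nu$ and rational $0<\gamma<1$, one finds in polynomial time an integer vector $w$ and an integer $1\le D\le2^{\nu^2}\gamma^{-\nu}$ with $\|D\omega'-w\|_\infty\le\gamma$.

If $\omega=0$, the empty list works. Otherwise we may assume $\|\omega\|_\infty=1$ and rescale the list afterwards. Put $\gamma=1/(4R)$ and $D_0=2^{\nu^2}(4R)^\nu$. By bisection, round $\omega$ to a rational $\omega'$ with error at most $\gamma/D_0$, and apply the cited algorithm. The vector $e=D\omega-w$ satisfies $\|e\|_\infty\le1/(2R)$. It vanishes wherever $\omega_i\in\{0,\pm1\}$, so its support is strictly smaller than that of $\omega$.

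If $u^Tw\ne0$, then $D|u^T\omega|\ge1-|u^Te|\ge1/2$, so $1/(2D_0)\le|u^T\omega|\le R$. This range is covered by $O(\nu^2+\nu\log R)$ powers of two, which we put in $\Lambda$. If $u^Tw=0$, then $u^T\omega=u^T(e/D)$, and we recurse on $e/D$. There are at most $\nu$ rounds.
\end{proof}

A \textbf{ladder} is a sequence of intervals $[\alpha_1,\beta_1],\dots,[\alpha_L,\beta_L]$ of positive numbers with $\alpha_{\ell+1}\ge\Gamma\beta_\ell$. We call $1,\dots,L$ its \textbf{levels} and $\sigma=\prod_\ell\beta_\ell/\alpha_\ell$ its \textbf{spread}. The gaps between intervals may be arbitrarily large and do not enter the spread. A ladder \textbf{fits} a vector if every positive entry of the vector lies in one of the intervals.

\begin{proposition}\label{prop:ladders}
If $[A\ b]$ is $\kappa$-bounded, we can compute in $(n\kappa)^{O(k^2)}$ operations a family $\mathcal L$ of ladders, each with at most $k+1$ levels and spread $(n\kappa)^{O(k)}$, with the following property. Let $q$ be $(b,\Delta)$ or a column of $M$, and let $(x,\theta)$ be an elementary vector of $[M\ q]$. Then some ladder in $\mathcal L$ fits a positive multiple of $x$.
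\end{proposition}
\begin{proof}
The matrix $[H\ \Delta]$ has $\binom{n+1+k}{k}\le(n+2)^k$ square minors. Apply Proposition \ref{prop:list} to them with $R=((n+1)\kappa)^k$, so that $|\Lambda|=(n\kappa)^{O(k)}$. Put $\rho=2(k+1)\kappa$.

For each choice of $\lambda_0\le\dots\le\lambda_k$ from $\Lambda$, take the intervals $[\lambda_s,\rho\lambda_s]$. Put consecutive ones in the same group when $\lambda_{s+1}<\Gamma\rho\lambda_s$, and replace each group by the smallest interval containing it. The result is a ladder of spread at most $(\Gamma\rho)^{k+1}$. Let $\mathcal L$ consist of these at most $|\Lambda|^{k+1}$ ladders.

The first $m$ rows of $[M\ q]$ form a $\kappa$-bounded matrix. Every minor of its last $k$ rows is zero or, up to sign, a minor of $[H\ \Delta]$. By Propositions \ref{prop:scales} and \ref{prop:list}, the positive entries of a positive multiple of $x$ lie in at most $k+1$ intervals $[\lambda,\rho\lambda]$ with $\lambda\in\Lambda$.
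\end{proof}

\section{Linear Program Structure}\label{sec:structure}

\subsection{Degeneracy and Stages}

Let $q_0=(b,\Delta)$, and let $q_1,\dots,q_{m+k}$ be the columns of $M$ in the initial basis. For a basis $B$, let $x^t(B)$ be its basic solution for the right-hand side $q_t$. We always choose the leaving variable by the lexicographic rule \cite{dow}. This is the ratio test of the \textbf{perturbed program}, whose right-hand side is $\sum_t\delta^tq_t$ for sufficiently small $\delta>0$. Every basis we visit is feasible and nondegenerate for the perturbed program, and every pivot is also a pivot of \eqref{eq:lp}. The perturbed objective strictly decreases in each pivot. Equivalently, the vector $(c^Tx^t(B))_{t=0}^{m+k}$ decreases lexicographically.

The algorithm never needs a value for $\delta$. For the analysis, we fix one so small that each of the finitely many polynomials in $\delta$ used below has the sign of its lowest nonzero coefficient.

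A vector $x^*$ is a \textbf{guide} for a basis if $x^*_N\ge0$ and $\bar c^Tx^*<0$. A guide certifies that the basis is not optimal, and positive multiples of a guide are guides. The next proposition shows that at most $n+1$ guides serve an entire sequence of pivots. This includes the degenerate pivots made after an optimal vertex has been reached.

\begin{proposition}\label{prop:stages}
If \eqref{eq:lp} is unbounded, there is a vector $x^*$ that is a guide for every basis and for which $(x^*,0)$ is an elementary vector of $[M\ q_0]$.

Otherwise, each nonoptimal feasible basis of the perturbed program can be assigned a \textbf{stage} in $\{0,\dots,m+k\}$, and no pivot lowers the stage. If $B$ has stage $s$, there is a vector $x^*$ such that $(x^*,-1)$ is an elementary vector of $[M\ q_s]$, and $x^*$ is a guide for $B$ and for every basis of stage $s$ reached from $B$ by pivots.
\end{proposition}
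\begin{proof}
In the unbounded case, take an extreme ray $x^*$ of $\{x\ge0:Mx=0\}$ with $c^Tx^*<0$. It is elementary, and $\bar c^Tx^*=c^Tx^*$ at every basis.

In the bounded case, let $B^*$ be an optimal basis of the perturbed program. Let $\bar c^*\ge0$ be its reduced costs, and put $v_t=c^Tx^t(B^*)$. The stage of a nonoptimal $B$ is the least $s$ with $c^Tx^s(B)\ne v_s$. Then $c^Tx^s(B)>v_s$. The objective vector decreases lexicographically and never falls below $v$, so the stage never decreases.

A pivot changes each $x^t(B)$ by a multiple of one direction, and this direction has negative cost. Within stage $s$, the values $c^Tx^t(B)$ with $t<s$ are constant, and so the vectors $x^t(B)$ with $t<s$ are constant too. The set
\[
Z=\{i:\ x_i^t(B)=0\text{ for all }t<s\}
\]
is therefore constant during the stage, and it contains every nonbasic variable. The vector $x'=\sum_{t<s}\delta^tx^t(B)$ is zero on $Z$ and positive elsewhere. Consider
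\begin{equation}\label{eq:stage}
\min\{c^Tx:\ Mx=q_s,\ x_Z\ge0\}.
\end{equation}
The vector $\delta^{-s}\big(\sum_{t\le s}\delta^tx^t(B^*)-x'\big)$ is feasible for \eqref{eq:stage} and has value $v_s$. Also $(\bar c^*)^Tx'=\sum_{t<s}\delta^t(c^Tx^t(B)-v_t)=0$, so $\bar c^*$ is supported on $Z$. Every feasible $x$ thus has $c^Tx=v_s+(\bar c^*)^Tx\ge v_s$, and the optimum of \eqref{eq:stage} is $v_s$.

The columns outside $Z$ belong to $B$ and are independent, so \eqref{eq:stage} has an optimal vertex $x^*$. The columns in its support are independent, which makes $(x^*,-1)$ elementary. At $B$ and at each later basis $B'$ of stage $s$, we have $x^*_N\ge0$ because $N\subset Z$. We also have $\bar c^Tx^*=v_s-c^Tx^s(B')<0$.
\end{proof}

\subsection{Objectives Modulo the Structured Rows}\label{sec:quotient}

We will count pivots in the polyhedron without budgets, where the geometry is well conditioned. Let $Y$ be the quotient of $\R^n$ by the row space of $A$, and let $p_i\in Y$ be the image of the $i$th unit vector. The space $Y$ is dual to $\ker A$. The span, cone, rank and independence of a set of variables always refer to the vectors $p_i$. Let $U\subset Y$ be spanned by the images of $c$ and of the rows of $H$. Then $\dim U\le k+1$, and the image of every reduced cost vector lies in $U$. The counting argument uses nothing else about $c$ and $H$.

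Let $b(\delta)$ consist of the first $m$ entries of the perturbed right-hand side. A set $J$ of variables is \textbf{tight} if $x_J=0$ for some $x\ge0$ with $Ax=b(\delta)$. Every subset of a nonbasic set that we visit is tight.

For a set $J$, put $Y_J=Y/\spn(J)$. We keep the names $p_i$ and $U$ for their images in $Y_J$. On $Y_J$ we use the norm
\[
\|y\|=\min\Big\{\|w\|_1:\ y=\sum_iw_ip_i\Big\}.
\]

\begin{proposition}\label{prop:coords}
Suppose that $A$ is $\kappa$-bounded.
\begin{enumerate}
\item If $Ax=b(\delta)$ and $x_J=0$, then $J$ is independent. Here $x$ need not be nonnegative.
\item Let $J$ and $K$ be disjoint with $J\cup K$ independent. If $y=\sum_{j\in K}\zeta_jp_j$ in $Y_J$, then $|\zeta_j|\le\kappa\|y\|$ for all $j\in K$.
\end{enumerate}
\end{proposition}
\begin{proof}
The columns of $A$ in the initial basis span $\R^m$. Hence $\pi^Tb(\delta)$ is a nonzero polynomial in $\delta$ for each $\pi\ne0$. For small $\delta$, the vector $b(\delta)$ therefore lies in none of the finitely many proper subspaces spanned by columns of $A$. If $J$ were dependent, some nonzero vector $A^T\pi$ would be supported on $J$. The columns outside $J$ would then span a proper subspace containing $b(\delta)$. This proves the first statement.

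For the second, extend $J\cup K$ to a set $Q$ indexing a basis of $Y$. A vector in $\ker A$ is determined by its entries on $Q$, and these can be chosen freely. Let $g\in\ker A$ have $g_j=1$ and vanish on the rest of $Q$. Every kernel vector with support inside that of $g$ is a multiple of $g$. So $g$ is elementary, and $\|g\|_\infty\le\kappa$. Since $g_J=0$, the map $w\mapsto g^Tw$ is well defined on $Y_J$. Thus $\zeta_j=g^Tw$ whenever $y=\sum_iw_ip_i$, and $|\zeta_j|\le\kappa\|w\|_1$.
\end{proof}

The pivot rule will temporarily delete nonbasic variables. The definitions of this subsection then refer to the remaining columns. Proposition \ref{prop:coords} still holds, with the same $\delta$. We keep $n$ as the original number of variables.

\section{Pivoting}\label{sec:pivot}

The shadow vertex rule maintains an auxiliary objective $z\ge0$ supported on the nonbasic variables. It moves $z$ in the direction $\bar c$ until an entry reaches zero, and that variable enters. We would like $z_i$ to start as a random number of size about $1/x_i^*$, where $x^*$ is a guide. Then $z^Tx^*$ starts small and only decreases, so each $z_i$ stays comparable to its random part.

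Two things stand in the way. First, $x^*$ is unknown. We try every ladder of $\mathcal L$, and we learn the level of each variable from the growth of $z$. Second, only nonbasic variables can be randomized. We randomize other variables when they leave the basis, and we restart whenever a rank potential has increased.

\subsection{The Pivot Rule}

A \textbf{run} works with one ladder. It assigns each variable a level $\ell(i)$, initially $L$. For a set $T$ of variables, define
\[
T_\ell=\{i\in T:\ell(i)\le\ell\},\qquad \Psi(T)=\sum_{\ell=1}^L\rk(T_\ell).
\]
We say that $T$ \textbf{covers} a variable $j$ if $p_j\in\spn(T_{\ell(j)})$. A run consists of \textbf{phases}, and each phase proceeds as follows.

\begin{enumerate}
\item[0.] Draw independent numbers $\xi_{i\ell}$ uniformly from $\{0,1/\Gamma,\dots,(\Gamma-1)/\Gamma\}$, and put
\[
r_i=\sum_{\ell=\ell(i)}^L\xi_{i\ell}/\beta_\ell .
\]
Let $N^0$ be the current nonbasic set and put $T=N^0$. Set $z_i=r_i$ on $N^0$ and $z_i=0$ elsewhere.
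\item[1.] If no undeleted variable has negative reduced cost, end the run. Otherwise let $j$ minimize $\tau=z_j/(-\bar c_j)$ among those that do, and replace $z$ by $z+\tau\bar c$.
\item[2.] If $z_i>2n/\alpha_{\ell(i)}$ for some $i$, lower $\ell(i)$ by one for one such $i$ and end the phase. If its level becomes $0$, delete this variable for the rest of the run.
\item[3.] Pivot on $j$. If no variable leaves, stop with an unbounded ray. If the leaving variable $i$ is not covered by $T$, add $i$ to $T$ and set $z_i=r_i$.
\item[4.] If $\Psi(N)>\Psi(N^0)$, end the phase. Otherwise return to Step 1.
\end{enumerate}

A \textbf{sweep} performs one run for each ladder in $\mathcal L$. Each run starts at the basis where the previous one ended, with all variables restored. The algorithm repeats sweeps until the basis is optimal or a ray is found.

During a phase, $z$ is nonnegative and supported on $N$. In particular, only nonbasic variables are deleted. Every nonbasic variable is covered by $T$. We also have $0\le r_i\le2/\beta_{\ell(i)}$ and
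\begin{equation}\label{eq:invariant}
\sum_iz_ip_i\ \in\ \sum_{i\in T}r_ip_i+U .
\end{equation}
Indeed, Step 1 adds an element of $U$ to the left side, and Step 3 adds $r_ip_i$ to both sides or to neither.

\paragraph{The Rule on a Graph.}
For \eqref{eq:tv}, add a vertex $0$ joined to every $v\in V$, and subdivide each edge $uv$ by a new vertex $w$. Given a vector in $\ker A$, put $x_0=0$ and $x_w=x_v+a_{uv}$. Then $a_{uv}=x_w-x_v$ and $a_{vu}=x_w-x_u$. Each $p_i$ is thus the difference across an edge of the enlarged graph, with the budget slacks as extra pendant edges. Computing $\Psi$ amounts to counting components, and $T$ covers $j$ exactly when $T_{\ell(j)}$ connects the ends of $j$.

\medskip
We first show that a run with the right ladder makes progress.

\begin{proposition}\label{prop:progress}
If the ladder of a run fits $x^*$, then the run finds an unbounded ray or visits a basis for which $x^*$ is not a guide.
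\end{proposition}
\begin{proof}
A run is finite, because no basis repeats and levels are lowered at most $nL$ times. Suppose that it finds no ray and that $x^*$ is a guide throughout. We claim that $x_i^*\le\beta_{\ell(i)}$ for each undeleted variable, and $x_i^*=0$ for each deleted one. This is true at the start.

Assume that it holds at the start of a phase. Each assignment $z_i=r_i$ raises $z^Tx^*$ by at most $2$, and there is at most one per variable. Step 1 changes $z^Tx^*$ by $\tau\bar c^Tx^*\le0$. Deleted variables do not affect this product, since $x^*$ vanishes on them. Hence $z^Tx^*\le2n$ throughout the phase.

Every term of $z^Tx^*$ is nonnegative because $x_N^*\ge0$. If Step 2 selects $i$, we therefore have $0\le x_i^*<\alpha_{\ell(i)}$. The ladder fits $x^*$, so $x_i^*\le\beta_{\ell(i)-1}$ if $\ell(i)>1$, and $x_i^*=0$ if $\ell(i)=1$. This proves the claim.

When the run ends, every undeleted variable has $\bar c_i\ge0$. The claim gives $\bar c^Tx^*\ge0$, a contradiction.
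\end{proof}

\subsection{The Number of Pivots}

We now bound the length of a run for every ladder, whether or not it fits a guide. In this subsection only $A$ needs to be $\kappa$-bounded.

The first estimate concerns a single scale. It says that a random point is close to few cones of tight sets, and is unlikely to be close to one of high codimension. We will need the second part as well as the first.

\begin{proposition}\label{prop:one}
Let $J$ be tight, let $T$ be any set of variables, let $F$ be the span of $T$ in $Y_J$, and let $y_0\in F$. Put $\eta=\sum_{i\in T}\xi_ip_i$, where the $\xi_i$ are independent and uniform on $\{0,1/\Gamma,\dots,(\Gamma-1)/\Gamma\}$. Let $\mathcal K$ consist of the sets $K$ disjoint from $J$ such that $J\cup K$ is tight and $p_j\in F$ for all $j\in K$. Then
\[
\sum_{K\in\mathcal K}n^{\dim F-|K|}\ \Pr\big[\dist(y_0+\eta,\cone(K))\le3\varepsilon\big]\le3 .
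\]
\end{proposition}
\begin{proof}
We first complete each $K$ to a basis of $F$. Let $I=\{i\notin J:p_i\in F\}$, which spans $F$, and put
\[
P=\{x:\ Ax=b(\delta),\ x_J=0,\ x_I\ge0\}.
\]
For $K\in\mathcal K$, the face $x_K=0$ of $P$ is nonempty. Choose a minimal face of $P$ inside it, and let $Q(K)\supset K$ be the set of $i\in I$ that vanish on this face. Since the face is minimal, $Q(K)$ spans $F$. By the first part of Proposition \ref{prop:coords}, $J\cup Q(K)$ is independent. So $Q(K)$ indexes a basis of $F$.

Suppose that a point of $F$ has positive coordinates $\zeta$ in the basis $Q(K)$ and positive coordinates $\zeta'$ in the basis $Q(K')$. The functions $\sum\zeta_ix_i$ and $\sum\zeta'_ix_i$ differ by a constant on $P$, and each is minimized exactly on its own minimal face. The two faces coincide, and $Q(K)=Q(K')$.

Next, let
\[
\Omega_K=\Big\{\xi\in[0,1]^T:\ \dist\Big(y_0+\sum_{i\in T}\xi_ip_i,\ \cone(K)\Big)\le4\varepsilon\Big\}.
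\]
If a grid point $\xi$ satisfies the event for $K$, then $\xi+[0,1/\Gamma)^T\subset\Omega_K$, because $n/\Gamma\le\varepsilon$. The probability of the event is thus at most $\vol(\Omega_K)$.

Put $h=10\kappa\varepsilon$. For each $u\in\{0,\dots,n-1\}^{Q(K)\setminus K}$, define the shift
\[
s(K,u)=h\sum_{j\in K}\big(n+\tfrac12\big)p_j+h\sum_{j\in Q(K)\setminus K}\big(u_j+\tfrac12\big)p_j .
\]
Its norm is at most $\frac54n^2h$. Express it as $\sum_{i\in T}w_i(K,u)p_i$, using only a basis of $F$ contained in $T$. By the second part of Proposition \ref{prop:coords},
\[
\|w(K,u)\|_\infty\le\tfrac54\kappa n^2h=50\kappa^2n^4/\Gamma\le\frac1{2n}.
\]

We claim that the sets $\Omega_K+w(K,u)$ are pairwise disjoint over all pairs $(K,u)$. For $\xi\in\Omega_K$, the point $y=y_0+\sum_i\xi_ip_i$ differs from a point of $\cone(K)$ by a vector of $F$ with norm at most $4\varepsilon$. In the basis $Q(K)$, that vector has coordinates of absolute value at most $4\kappa\varepsilon<h/2$. So the $j$th coordinate of $y+s(K,u)$ exceeds $nh$ for $j\in K$. For $j\in Q(K)\setminus K$, it lies strictly between $u_jh$ and $(u_j+1)h\le nh$. All coordinates are positive, so the shifted point determines $Q(K)$. Its coordinates then determine $K$ and $u$. This proves the claim.

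Each $\Omega_K$ has $n^{\dim F-|K|}$ translates, and all of them lie in a cube of side $1+1/n$. This cube has volume at most $(1+1/n)^n<3$.
\end{proof}

We next combine the scales. Fix the ladder, the levels and a set $T$, and let $r$ be drawn as in Step 0. We call a set $J$ \textbf{exposed} by $T$ if it is tight, all of its elements are covered by $T$, and some $z$ supported on $J$ satisfies \eqref{eq:invariant} and $0\le z_j\le2n/\alpha_{\ell(j)}$ for all $j\in J$.

\begin{proposition}\label{prop:all}
For every fixed $T$,
\[
\mathbb E\sum_{J\text{ exposed by }T}n^{\Psi(T)-\Psi(J)}\ \le\ W,\qquad\text{where }W=3^L\big((5\Gamma)^L\sigma\big)^{k+1}.
\]
\end{proposition}
\begin{proof}
Put $\eta_\ell=\sum_{i\in T_\ell}\xi_{i\ell}p_i$. These random vectors are independent, each has norm at most $n$, and
\[
\sum_{i\in T}r_ip_i=\sum_{\ell=1}^L\eta_\ell/\beta_\ell .
\]
We construct families $\mathcal J_0=\{\emptyset\},\mathcal J_1,\dots,\mathcal J_L$, where $\mathcal J_\ell$ depends only on $\eta_1,\dots,\eta_\ell$. Its members will be tight sets of variables of level at most $\ell$ that are covered by $T$.

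Condition on $\eta_1,\dots,\eta_{\ell-1}$, take $J'\in\mathcal J_{\ell-1}$, and work in $Y_{J'}$. Let $F$ be the span of $T_\ell$ there. Since $J'$ is independent and covered by $T$, we have $\dim F=\rk(T_\ell)-|J'|$. Define
\[
X=\Big\{f\in\beta_\ell\sum_{t<\ell}\eta_t/\beta_t+U:\ \ \|f\|\le4n^2\beta_\ell/\alpha_\ell,\ \ \dist(f,F)\le\varepsilon\Big\}.
\]
This set has diameter at most $8n^2\beta_\ell/\alpha_\ell$ and lies in an affine space of dimension at most $k+1$. Take a maximal subset of $X$ with pairwise distances greater than $\varepsilon$. Comparing the volumes of balls of radius $\varepsilon/2$ in the affine space, its size is at most
\begin{equation}\label{eq:net}
\Big(1+\frac{16n^2\beta_\ell}{\varepsilon\alpha_\ell}\Big)^{k+1}\le\big(5\Gamma\beta_\ell/\alpha_\ell\big)^{k+1}.
\end{equation}
Move each of its points to a nearest point of $F$, and call the resulting set $X'$. Every point of $X$ is within $2\varepsilon$ of $X'$.

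We put $J'\cup K$ in $\mathcal J_\ell$ if $K$ consists of variables of level exactly $\ell$ covered by $T$, the set $J'\cup K$ is tight, and
\begin{equation}\label{eq:close}
\dist(y_0+\eta_\ell,\cone(K))\le3\varepsilon\quad\text{for some }y_0\in X'.
\end{equation}

We check by induction that $J_\ell\in\mathcal J_\ell$ for every exposed $J$. Take $J'=J_{\ell-1}$ and $K=J_\ell\setminus J'$, and let $z$ witness that $J$ is exposed. Multiplying \eqref{eq:invariant} by $\beta_\ell$ and passing to $Y_{J'}$ gives
\[
\sum_{j\in K}\beta_\ell z_jp_j=\eta_\ell+f+e,
\]
where
\[
f\in\beta_\ell\sum_{t<\ell}\eta_t/\beta_t+U,\qquad e=\beta_\ell\sum_{t>\ell}\eta_t/\beta_t-\beta_\ell\sum_{j\in J\setminus J_\ell}z_jp_j .
\]
The gaps of the ladder give $\|e\|\le2n/\Gamma+2n^2/\Gamma\le\varepsilon$. It follows that $\|f\|\le2n^2\beta_\ell/\alpha_\ell+n+\varepsilon\le4n^2\beta_\ell/\alpha_\ell$. Also $f+e\in F$. Hence $f\in X$, and a point $y_0\in X'$ within $2\varepsilon$ of $f$ satisfies \eqref{eq:close}. So every exposed set belongs to $\mathcal J_L$.

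Give $J\in\mathcal J_\ell$ the weight $\prod_{t\le\ell}n^{\rk(T_t)-|J_t|}$, and let $S_\ell$ be the total weight of $\mathcal J_\ell$. The weight of $J'\cup K$ is that of $J'$ times $n^{\dim F-|K|}$. The sets $\mathcal J_{\ell-1}$ and $X'$ do not depend on $\eta_\ell$. We may therefore apply Proposition \ref{prop:one} to each $J'$ and each $y_0\in X'$. With \eqref{eq:net}, this gives
\[
\mathbb E[S_\ell\mid\eta_1,\dots,\eta_{\ell-1}]\le3\big(5\Gamma\beta_\ell/\alpha_\ell\big)^{k+1}S_{\ell-1}.
\]
Since $S_0=1$, we obtain $\mathbb E S_L\le W$. Finally, tight sets are independent, so the weight of $J\in\mathcal J_L$ is $n^{\Psi(T)-\Psi(J)}$.
\end{proof}

Proposition \ref{prop:all} requires a fixed set $T$, whereas the algorithm builds $T$ in response to the random numbers. There are exponentially many possible outcomes. Step 4 ensures that each variable added to $T$ contributes a factor $n$ to the weight, and this pays for summing over all of them.

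\begin{proposition}\label{prop:run}
A run has at most $(nL+1)^2$ phases. From any starting basis, its expected number of pivots is at most $3(nL+1)^2W$.
\end{proposition}
\begin{proof}
At most $nL$ phases end in Step 2. While the levels stay the same, each phase that ends in Step 4 raises the integer $\Psi(N)\in[0,nL]$. This gives the bound on the number of phases.

Condition on everything before a given phase. This fixes the levels, the deleted variables and $N^0$. With each pivot of the phase, associate the set $J=N\setminus\{j\}$, taken just before the pivot. This set determines the edge of the perturbed program along which the pivot moves. The perturbed objective strictly decreases, so no $J$ occurs twice.

At this moment $z_j=0$, the test in Step 2 has been passed, and \eqref{eq:invariant} holds. Hence $J$ is exposed by the current $T$. Write $T=N^0\cup T'$, where $T'$ is the set of variables added in Step 3. Each of them was uncovered when it was added, and so raised $\Psi(T)$ by at least one. The phase has not yet ended, so $\Psi(J)\le\Psi(N)\le\Psi(N^0)$. Together these give $\Psi(T)-\Psi(J)\ge|T'|$.

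The number of pivots in the phase is therefore at most
\[
\sum_{T'}n^{-|T'|}\sum_{J\text{ exposed by }N^0\cup T'}n^{\Psi(N^0\cup T')-\Psi(J)},
\]
where $T'$ now ranges over all sets of undeleted variables outside $N^0$. By Proposition \ref{prop:all}, the expectation is at most $W\sum_{T'}n^{-|T'|}\le(1+1/n)^nW\le3W$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that \eqref{eq:lp} is unbounded. Take the vector $x^*$ of Proposition \ref{prop:stages}. By Proposition \ref{prop:ladders}, some ladder in $\mathcal L$ fits a positive multiple of it, and this multiple is a guide for every basis. By Proposition \ref{prop:progress}, the first sweep finds a ray.

Now suppose that \eqref{eq:lp} is bounded, and that a sweep starts at a nonoptimal basis of stage $s$. Take the guide $x^*$ of Proposition \ref{prop:stages} for this basis. Again some ladder in $\mathcal L$ fits a positive multiple of $x^*$. If the sweep ended at a nonoptimal basis of stage $s$, then $x^*$ would be a guide at every basis of the sweep. This contradicts Proposition \ref{prop:progress}. Each sweep thus raises the stage or reaches an optimal basis, and there are at most $m+k+1\le n+1$ sweeps.

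In both cases there are at most $(n+1)|\mathcal L|=(n\kappa)^{O(k^2)}$ runs. Each has $L\le k+1$ and $\sigma=(n\kappa)^{O(k)}$, so $W=(n\kappa)^{O(k^2)}$. Proposition \ref{prop:run} now gives the bound on the pivots. Each step of a phase consists of linear algebra, rank computations and coin tosses, and takes a number of operations polynomial in $n$ and $\log\kappa$. Together with Proposition \ref{prop:ladders}, this bounds the number of operations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We first check that, for rational data and fixed $k$, all numbers have polynomial length. Each round in Proposition \ref{prop:list} subtracts from the current vector $\omega$ the vector $\|\omega\|_\infty w/D$, where $w$ and $D$ have polynomial length. Hence the ladders and $r$ have polynomial length. After Step 1, $z$ is the unique vector supported on $N\setminus\{j\}$ that satisfies \eqref{eq:invariant}. Indeed, two such vectors differ by a multiple of $\bar c$, and $\bar c_j\ne0$. So $z$ solves a linear system of polynomial length. It remains to bound $\kappa$.

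For \eqref{eq:tv}, the rows of $A$ are the edge equations and the upper bounds with their slacks. In $[A\ \ {-b}]$, the columns of $x$ and of $-b$ contain exactly one $1$ and one $-1$ in each row, and zeros elsewhere. All other columns are signed unit vectors or zero. The matrix is therefore totally unimodular, so $\kappa=1$, and $n=2|V|+2|E|+k$.

The elementary vectors of an integer matrix of full row rank are proportional to vectors whose nonzero entries are maximal minors, up to sign. If $A$ is totally unimodular and $b$ is integral, expanding along the column $b$ shows that $\kappa=\max(1,\|b\|_1)$ works.

If $b$ has at most $t$ distinct nonzero entries, write $b=\sum_{s=1}^t\gamma_sb^s$ with $\gamma_s>0$ and $b^s\in\{0,\pm1\}^m$. Replace $Ax=b$ by $Ax-\sum_sy_sb^s=0$, and add the equations $y_s=\gamma_s$ to the budgets. The variables $y_s$ are basic in every feasible basis, so the pivots of the two programs correspond. The new structured matrix has minors at most $n^t$ in absolute value, and Theorem \ref{thm:main} applies with $k+t$ budgets.

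For the last statement, start at a feasible basis of the given vertex. Some outcome of the coin tosses uses at most the expected number of pivots. Its nondegenerate pivots follow strictly improving edges to an optimal vertex.
\end{proof}

\section{Conclusion}

A fixed number of arbitrary budgets does not prevent the primal simplex method from being strongly polynomial in expectation on total variation-regularized programs. The same is true for totally unimodular programs with small integer right-hand sides. The case of one budget gives a positive answer, with a randomized rule, to the question raised in \cite{yang}. The exponents are large, and we have not run experiments or tried to make the rule practical.

Three questions remain. The first is whether $b$ can be unrestricted. The assumption on $b$ enters only through Proposition \ref{prop:ladders}, which supplies a ladder with few levels for the guide. For general $b$, an optimal vertex may have as many orders of magnitude as positive entries, and our bound becomes exponential. The second is whether the rule can be made deterministic. The third is whether \eqref{eq:tv} can be solved in $f(k)\,n^{O(1)}$ pivots, with an exponent independent of the number of budgets.

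\end{document}
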